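\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\odn}{\mathrm O(d)^{\otimes n}}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\df}{\mathrm d_F}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\skw}{\operatorname{skew}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hX}{\hat X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\PH}{\mathcal P_{\mathcal H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Optimal Convergence Rate for Group Synchronization]{The Optimal Convergence Rate of Multiplication-Based Methods for Orthogonal Group Synchronization}
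\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The NS-RGS method of Peng, Han, Chen and Huang solves orthogonal group synchronization by iterations that consist of matrix multiplications. We determine how fast any such method can converge. For $n$ elements of $\mathrm O(d)$ and Gaussian noise of level $\sigma$, put $\rho=\sigma\sqrt{(d-1)/(2n)}$. When $\sigma=o(\sqrt n/d)$, we prove that after $t$ multiplications by the observation matrix, every algorithm is at relative distance at least $((1-o(1))\rho)^{t+1}$ from every critical point of the least squares loss. The algorithm may be adaptive and randomized, may know the ground truth, and may multiply up to $o(n/\log n)$ columns in total. The constant is sharp: a Newton-Schulz power method with one momentum term has rate $(1+o(1))\rho$ when $\sigma=o(\sqrt{n/d}/(\sqrt d+\sqrt{\log n}))$. Thus the optimal convergence rate equals the minimax relative estimation error. For fixed $d$, the local rate of NS-RGS at its best step size is $(1+o(1))\sigma\sqrt{\log n/n}$, which misses the optimum by a factor of order $\sqrt{\log n}$.
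\end{abstract}

\maketitle

\noindent Keywords: group synchronization, query complexity, Newton-Schulz iteration, momentum, leave-one-out analysis

\section{Introduction}
\subsection{Group synchronization}
In orthogonal group synchronization, unknown matrices $Z_1,\dots,Z_n\in\mathrm O(d)$ are observed through their noisy ratios. With $Z=(Z_1;\cdots;Z_n)\in\R^{nd\times d}$, the data are
\[
A=ZZ^\T+\sigma W\in\R^{nd\times nd}.
\]
Here $W$ is symmetric, its diagonal $d\times d$ blocks vanish, and the blocks $W_{ij}$, $i<j$, have independent standard normal entries. We assume $d\ge2$ and $\sigma>0$. The maximum likelihood estimator $\hX$ solves
\begin{equation}\label{eq:ls}
\min_{X_i\in\mathrm O(d)}F(X)=\sum_{i\ne j}\frac12\nf{X_iX_j^\T-A_{ij}}^2 .
\end{equation}

Peng, Han, Chen and Huang \cite{PHCH} proposed NS-RGS, a Riemannian gradient method for \eqref{eq:ls} whose retraction is computed by Newton-Schulz steps. Its iterations use only matrix products, which suits parallel hardware. Under the noise condition
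\begin{equation}\label{eq:noise}
\sigma\le c_0\frac{\sqrt{n/d}}{\sqrt d+10\sqrt{\log n}},
\end{equation}
their main theorem states that the distance to $Z$ decays like $2^{-t}$, down to a floor set by the noise and the retraction error. They also report a speedup of about two over the generalized power method (GPM).

We ask how much faster a method of this kind can be. Once the factorizations are gone, an iteration consists of one product with $A$, costing $O(n^2d^3)$ operations, and a few blockwise products, each costing $O(nd^3)$. The quantity to minimize is therefore the number of successive products with $A$. An accelerator can process many columns at once, so a lower bound should allow wide products. Since the distance to $Z$ has a statistical floor, we measure progress by the distance to $\hX$, the point that these methods compute.

\subsection{Related work}
Linear convergence of the GPM to $\hX$ was proved for phase synchronization by Liu, Yue and So \cite{LYS} and by Zhong and Boumal \cite{ZB}. Ling \cite{Ling} proved it for $\mathrm O(d)$ under a condition of the form \eqref{eq:noise}. Zhang and Cui \cite{ZC} recently obtained the rate $1/2$ from a random start for $d=3$. Riemannian gradient methods for rotations are studied in \cite{ZLS}, and Su and Huang \cite{SH} analyze a single Newton-Schulz step for problems on the Stiefel manifold.

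For fixed $d$ and $\sigma^2=o(n)$, Gao and Zhang \cite{GZ} showed that the minimax risk for the loss $\df(X,Z)^2/(nd)$ is $(1+o(1))\rho^2$, where
\begin{equation}\label{eq:rho}
\rho:=\sigma\sqrt{\frac{d-1}{2n}}.
\end{equation}
They also showed that the GPM contracts this loss by a factor $O(\sqrt{(\sigma^2+\log n)/n})$ until it reaches that floor. We know of no earlier lower bound on the convergence rate for \eqref{eq:ls} that applies to all algorithms.

The closest lower bounds concern linear algebra. Simchowitz, El Alaoui and Recht \cite{SER} bound the number of matrix-vector products needed for the top eigenspace of a spiked Wigner matrix. Their obstruction is the difficulty of finding the spike, which our algorithms are given. The bounds of Braverman et al.\ \cite{BHSW} and of Derezi\'nski, Epperly and Meyer \cite{DEM} are for worst-case linear systems. The latter cover high accuracy and match the known iteration counts within a factor of four. In statistical models, approximate message passing (AMP) has the smallest estimation error among general first order methods with a bounded number of iterations \cite{CMW,MW}. Our question concerns the optimization error, which keeps decreasing long after the estimation error has settled.

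\subsection{Our contributions}
\begin{itemize}
\item A lower bound for all algorithms. Theorem \ref{th:lower} shows that no method based on products with $A$ has a rate better than $\rho$, to leading order. It holds for almost linearly many rounds, and for fixed $d$ it covers every $\sigma=o(\sqrt n)$. The proof is a reverse contraction inequality for the distance from a point to the span of the queries. This inequality holds for all feasible points at once and needs neither convexity nor uniqueness.
\item A matching algorithm. Theorem \ref{th:upper} shows that a power step with momentum $\rho^2$, followed by Newton-Schulz steps, attains this rate.
\item The local rate of NS-RGS. Theorem \ref{th:nsrgs} shows that for fixed $d$ it exceeds $\rho$ by the factor $\sqrt{2\log n/(d-1)}$. Neither tuning the step size nor adding Newton-Schulz steps removes this loss.
\end{itemize}

Several tools are borrowed. Gaussian conditioning on adaptive queries is used in \cite{Bolt,SER}. That polynomial images have small covering numbers is known \cite{ZK}; we derive what we need from Warren's theorem \cite{Warren}. The dual certificate and the leave-one-out comparison follow \cite{BBS,ZB,Ling}. The momentum term is Polyak's \cite{Polyak}, as applied to the power method in \cite{Xu}, and it plays the role of the Onsager correction in AMP for synchronization \cite{PWBM}.

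\subsection{Notations}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\nf\cdot$ and $\|\cdot\|_*$. For $X\in\R^{nd\times d}$, $X_i$ is its $i$-th $d\times d$ block, and $X_J$ stacks the blocks with $i\in J$. We write $X\in\odn$ if all blocks are orthogonal, and
\[
\df(X,Y)=\min_{Q\in\mathrm O(d)}\nf{X-YQ}.
\]
For a square matrix $B$, put $\skw B=(B-B^\T)/2$ and $\sym B=(B+B^\T)/2$. If $B=U\Sigma V^\T$ is an SVD, then $\sgn B=UV^\T$. For $X,G\in\R^{d\times d}$ let $\cP_X(G)=(G-XG^\T X)/2$. When $X$ is orthogonal, this is the tangent projection $\skw(GX^\T)X$. These maps act blockwise on stacked matrices. For a projector $P$, $P^\perp=I-P$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. The letter $C$ denotes absolute constants, and $C_\gamma$ constants that depend only on $\gamma$.

\section{Algorithms and interpretation}
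\subsection{Product algorithms}
\begin{definition}
A \emph{product algorithm} of width $k$ with $T$ rounds is given $Z$, $\sigma$ and a random seed independent of $W$. In round $t=1,\dots,T$ it chooses $V_t\in\R^{nd\times k}$ and receives $AV_t$. After $t$ rounds, $0\le t\le T$, it outputs $X^t\in\R^{nd\times d}$. Queries and outputs are arbitrary measurable functions of the information available at the time.
\end{definition}

The class contains the GPM, AMP, block Krylov methods, and trust-region methods built on Hessian-vector products. It also contains NS-RGS, whose update $X\mapsto\Psi(X)$ with step size $\mu$ is
\begin{equation}\label{eq:nsrgs}
\Psi(X)_i=\mathcal N^m\big(X_i-\mu\cP_{X_i}(nX_i-(AX)_i)\big),\qquad
\mathcal N(S)=\tfrac12S(3I_d-S^\T S).
\end{equation}
Here $\mathcal N^m$ is the $m$-fold iterate of the Newton-Schulz map, $m\ge1$.

Put $M=A/n$. For $X\in\R^{nd\times d}$ define
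\[
\Omega(X)_i=\skw\big((MX)_iX_i^\T\big),\qquad g(X)=\nf{\Omega(X)}.
\]
On $\odn$, $g(X)$ is the norm of the Riemannian gradient of $F/(2n)$. The \emph{critical points} are the $X\in\odn$ with $g(X)=0$. They include $\hX$.

\subsection{A Newton-Schulz power method with momentum}
For $B\in\R^{d\times d}$ let $\cS(B)=\mathcal N^m(B/\nf B)$, with $\cS(0)=0$. This standard scaling places the singular values in $[0,1]$. Algorithm \ref{alg} applies $\cS$ to the power step itself, and uses one product of width $d$ per iteration.

\begin{algorithm}
\caption{Newton-Schulz power method with momentum}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} $A$, $\sigma$, a starting point $X^0\in\odn$, a tolerance $0<\bar e\le\rho/n$.
\State \textbf{Initialization:} $X^{-1}=X^0$ and $m=\lceil\log_2(16d\log(\sqrt{nd}/\bar e))\rceil$.
\For{$t=0,1,2,\dots$}
\State $B^t=AX^t/n-\rho^2X^{t-1}$
\State $X_i^{t+1}=\cS(B_i^t)$ for $i=1,\dots,n$
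\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main results}
Our first result is the lower bound.

\begin{theorem}\label{th:lower}
For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le d\le k$ and $k(T+1)\le cn/\log n$. For any $Z\in\odn$ and any product algorithm of width $k$ with $T$ rounds, with probability at least $1-e^{-cn}$ the following hold for all $0\le t\le T$.
\begin{enumerate}
\item[(i)] If $\sigma\le c\sqrt n/d$, then every $X\in\odn$ satisfies
\[
\df(X^t,X)+2g(X)\ge\big((1-\gamma)\rho\big)^{t+1}\sqrt{nd}.
\]
\item[(ii)] With no restriction on $\sigma$, every critical point $X$ satisfies
\[
\df(X^t,X)\ge\big(c\min\{\rho,d^{-1/2}\}\big)^{t+1}\sqrt{nd}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $X=\hX$ in (i) bounds the optimization error. Taking $X=X^t$, if the output is feasible, bounds its gradient norm. Part (ii) rules out superlinear convergence at every noise level, within the stated budget. Products spent on an initialization count as rounds. They shift $t$ and do not change the rate.
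\end{remark}

The next theorem shows that the constant in (i) cannot be increased.

\begin{theorem}\label{th:upper}
For every $\gamma\in(0,1)$ there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le d\le n/\log n$, and assume \eqref{eq:noise}. With probability $1-O(n^{-10})$, the minimizer $\hX$ is unique up to a global orthogonal factor, and Algorithm \ref{alg}, started from any $X^0\in\odn$ with $\df(X^0,Z)\le20\sigma d$, satisfies
\[
\df(X^t,\hX)\le(C_\gamma d)^{t_0}\big((1+\gamma)\rho\big)^{t+1}\sqrt{nd}+C_\gamma\bar e\qquad\text{for all }t\ge0,
\]
where $t_0=\lceil4\log n/\log(\sqrt n/(\sigma d))\rceil$. The spectral initialization of \cite{PHCH} is an admissible starting point.
\end{theorem}

\begin{remark}
For fixed $d$, the prefactor $(C_\gamma d)^{t_0}$ is $n^{o(1)}$. Take $X^0=Z$ and $\bar e=\rho^{t+1}/n$. For $\log n\le t\le cn/(2d\log n)$, the two theorems then place the best achievable value of
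\[
\big(\df(X^t,\hX)/\sqrt{nd}\big)^{1/(t+1)}
\]
between $(1-\gamma)\rho$ and $(1+\gamma+o(1))\rho$. One can let $\gamma\to0$ when $\sigma=o(\sqrt{n/\log n})$. The number of Newton-Schulz steps per iteration is $O(\log d+\log\log(n/\bar e))$. Without momentum, the same proof gives the rate $(2+\gamma)\rho$.
\end{remark}

We define the \emph{local rate} of NS-RGS by
\begin{equation}\label{eq:localrate}
r(\mu)=\limsup_{X\in\odn,\ \df(X,\hX)\downarrow0}\left(\frac{\df(\Psi^t(X),\hX)}{\df(X,\hX)}\right)^{1/t}.
\end{equation}
We will see that it depends on neither $t\ge1$ nor $m\ge1$.

\begin{theorem}\label{th:nsrgs}
Fix $d\ge2$, and assume \eqref{eq:noise} with a small absolute constant $c_0$. Put $\varrho=\sigma\sqrt{\log n/n}$. As $n\to\infty$, both $r(1/n)/\varrho$ and $\inf_{\mu>0}r(\mu)/\varrho$ tend to $1$ in probability.
\end{theorem}

\begin{remark}
The step size $1/n$ of \cite{PHCH} is thus asymptotically the best one for NS-RGS. To see the size of the remaining gap, fix $d$, let $\sigma=c_1\sqrt{n/\log n}$ with $c_1$ small, and let $e^{-\sqrt n}\le\varepsilon\le1/n$. The optimal number of rounds of width $d$ for relative accuracy $\varepsilon$ is
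\[
(2+o(1))\frac{\log(1/\varepsilon)}{\log\log n}.
\]
The local rate of NS-RGS is $c_1+o(1)$, which corresponds to order $\log(1/\varepsilon)$ rounds.
\end{remark}

\section{Proofs}
Conjugating $A$ by $\operatorname{diag}(Z_1,\dots,Z_n)$, we may assume $Z_i=I_d$ for all $i$. Write
\begin{gather*}
N=\frac\sigma nW,\qquad \nu=\sqrt{\frac{n(d-1)}2},\qquad \tau=\sigma\sqrt{\frac dn},\\
\alpha=\tau\sqrt d,\qquad \delta=\tau(\sqrt d+10\sqrt{\log n}).
\end{gather*}
Then $M=ZZ^\T/n+N$, $\rho=\sigma\nu/n$, and $\tau/2\le\rho\le\tau\le\alpha\le\delta$. Condition \eqref{eq:noise} reads $\delta\le c_0$, and the condition of Theorem \ref{th:lower}(i) reads $\alpha\le c$. By Lemma \ref{le:gauss},
\begin{equation}\label{eq:normN}
\|N\|\le3\tau
\end{equation}
with probability at least $1-2e^{-nd/4}$. Throughout, $n$ is sufficiently large.

\subsection{A limit on error contraction}\label{sec:lower}
Put $\eta=\gamma/20$, and choose $\theta\in(0,\eta]$ with $\theta\log(e/\theta)\le\eta^2/128$. Partition $\{1,\dots,n\}$ into $q=\lceil1/\eta\rceil$ groups of size at most $2\eta n$. This decomposes $\R^{nd}$ into $q$ coordinate subspaces. Call a subspace \emph{split} if it is the sum of its intersections with them. Split subspaces will let us condition on the queries despite the zero diagonal blocks of $W$.

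Set $L_0=\{0\}$ and $V_{T+1}=0$. For $0\le t\le T$, let $L_{t+1}$ be the smallest split subspace that contains $L_t$ and the columns of $Z$, $X^t$ and $V_{t+1}$. It is determined after $t$ rounds, and
\begin{equation}\label{eq:dim}
\dim L_{t+1}\le K:=3qk(T+1)\le3qcn/\log n.
\end{equation}
Let $P_t$ be the orthogonal projector onto $L_t$.

The first lemma says that a matrix with columns in $L_{t+1}$ can be nearly stationary only if its columns nearly lie in $L_t$.

\begin{lemma}\label{le:residual}
Suppose $c$ is small enough in terms of $\gamma$, and fix $0\le t\le T$. With probability at least $1-5e^{-\eta^2n/32}$,
\[
\nf{\Omega(Y)_J}\ge(1-9\eta)\rho\,\nf{P_t^\perp Y}
\]
holds simultaneously for all $J$ with $|J|\ge(1-\theta)n$ and all $Y\in\R^{nd\times d}$ with columns in $L_{t+1}$ whose blocks $Y_i$, $i\in J$, have singular values in $[1-\eta,1+\eta]$.
\end{lemma}
\begin{proof}
See Section \ref{pf:residual}.
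\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Work on the event that \eqref{eq:normN} holds and Lemma \ref{le:residual} applies for every $t\le T$. For small $c$ it has probability at least $1-e^{-cn}$. Fix $X\in\odn$ and put $e_t=\nf{P_t^\perp X}$. Since the columns of $X^t$ lie in $L_{t+1}$,
\begin{equation}\label{eq:et}
e_0=\sqrt{nd},\qquad \df(X^t,X)\ge e_{t+1}.
\end{equation}
For a given $t$, write $Y=P_{t+1}X$ and $R=X-Y$. Then $\nf R=e_{t+1}$ and $\nf{P_t^\perp Y}\ge e_t-e_{t+1}$. Also $Z^\T R=0$, so $MR=NR$ and
\begin{equation}\label{eq:identity}
(MY)_iY_i^\T=(MX)_iX_i^\T-(MX)_iR_i^\T-(NR)_iY_i^\T .
\end{equation}
Note that $\|(MX)_i\|\le1+\nf{(NX)_i}$ and $\nf{NX}\le3\alpha\sqrt n$.

(i) We claim the reverse contraction inequality
\begin{equation}\label{eq:reverse}
e_{t+1}+g(X)\ge(1-\gamma)\rho\,e_t .
\end{equation}
We may assume $e_{t+1}<\rho e_t$, so that $\nf R\le\alpha\sqrt n$. Let
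\[
J=\{i:\nf{R_i}\le\eta,\ \nf{(NX)_i}\le\eta\}.
\]
Its complement has at most $10\alpha^2n/\eta^2\le\theta n$ elements when $c$ is small. Lemma \ref{le:residual} and the skew part of \eqref{eq:identity} give
\[
(1-9\eta)(1-\rho)\rho\,e_t\le\nf{\Omega(Y)_J}\le g(X)+(1+\eta)(1+3\tau)e_{t+1}.
\]
Since $\rho\le\tau\le c\le\eta$, we obtain $e_{t+1}+g(X)\ge(1-14\eta)\rho e_t$, which implies \eqref{eq:reverse}. Iterating \eqref{eq:reverse} and using $\rho\le1/2$ gives $e_{t+1}\ge((1-\gamma)\rho)^{t+1}e_0-2g(X)$. Now apply \eqref{eq:et}.

(ii) Let $g(X)=0$. It suffices to prove $e_{t+1}\ge c\min\{\rho,d^{-1/2}\}e_t$, so we may assume $e_{t+1}\le\eta\sqrt{\theta/(2d)}\,e_t$. Then
\[
J=\{i:\nf{R_i}\le\eta,\ \nf{(NX)_i}\le3\alpha\sqrt{2/\theta}\}
\]
omits at most $\theta n$ indices. The same argument gives $\rho e_t/4\le C_\gamma(1+\alpha)e_{t+1}$. The claim follows because $\alpha\le2\rho\sqrt d$.
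\end{proof}

\subsection{Leave-one-out description of the minimizer}
Normalize $\hX$ so that $Z^\T\hX$ is symmetric and positive semidefinite. Put $\hat P=\hX\hX^\T/n$ and $\cP=\cP_{\hX}$, and define the horizontal space
\[
\cH=\{H\in\R^{nd\times d}:\cP H=H,\ \hX^\T H=0\}.
\]
If $H$ is tangent, then $\hX^\T H$ is skew, so $\hat PH$ is tangent too. Hence $\cP$ and $\hat P$ commute, and $\PH=\hat P^\perp\cP$ is the orthogonal projector onto $\cH$.

\begin{lemma}\label{le:mle}
Let $\eta\in(0,1]$ and $2\le d\le n/\log n$. Assume \eqref{eq:noise}, with $c_0$ small and $n$ large in terms of $\eta$. With probability $1-O(n^{-10})$, \eqref{eq:normN} holds, $\hX$ is unique up to a global orthogonal factor, and $M\hX=\Lambda\hX$ with $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)$ symmetric and positive definite. Moreover:
\begin{enumerate}
\item[(a)] $\nf{\hX-Z}\le12\alpha\sqrt n$ and $\|M-\hat P\|\le C\rho$;
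\item[(b)] $\nf{\Lambda_i-I}\le\nf{(M\hX)_i-I}\le4\delta$ for all $i$;
\item[(c)] $\nf{(M\hX)_i-I-(NZ)_i}\le C\alpha\delta$ for all $i$;
\item[(d)] $|\langle H,MH\rangle|\le(2+\eta)\rho\nf H^2$ for all $H\in\cH$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{pf:mle}.
\end{proof}

\subsection{Error contraction with momentum}
\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $b=1+\gamma/4$, and work on the event of Lemma \ref{le:mle} with $2+\eta=b+1/b$.

\emph{Step 1: one iteration.} Choose $Q^t\in\mathrm O(d)$ attaining $a_t:=\df(X^t,\hX)$. Express three consecutive iterates in this frame:
\[
X^{t-1}=(\hX+\Theta^t)Q^t,\qquad X^t=(\hX+\Delta^t)Q^t,\qquad X^{t+1}=(\hX+\Gamma^t)Q^t .
\]
Then $\nf{\Delta^t}=a_t$, and $\hX^\T\Delta^t$ is symmetric. Since $\cS(BQ)=\cS(B)Q$ for orthogonal $Q$,
\[
\hX+\Gamma^t=\cS\big((\Lambda-\rho^2I)\hX+E^t\big),\qquad E^t:=M\Delta^t-\rho^2\Theta^t .
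\]
Put $u_t=\nf{E^t}$ and $v_t=\nf{\hat P\Delta^t}$. We apply Lemma \ref{le:ns} to each block, where $\zeta\le\bar e/\sqrt{nd}$ by the choice of $m$. This gives
\begin{equation}\label{eq:Gamma}
a_{t+1}\le\nf{\Gamma^t}\le7u_t+\bar e,\qquad \nf{\Gamma^t-\cP E^t}\le C(\delta+u_t)u_t+\bar e .
\end{equation}
The triangle inequality gives $\sqrt n\nf{Q^{t+1}-Q^t}\le a_{t+1}+\nf{\Gamma^t}$. Also $\Theta^{t+1}-\Delta^t=X^t(Q^{t+1}-Q^t)^\T$ and $\|X^t\|\le\sqrt n$. Hence
\begin{equation}\label{eq:Theta}
\nf{\Theta^{t+1}-\Delta^t}\le\sqrt n\nf{Q^{t+1}-Q^t}\le2\nf{\Gamma^t}.
\end{equation}
To bound $v_t$, use the identity
\[
2\hX^\T\Delta^t=Q^t\big((X^t)^\T X^t-nI\big)(Q^t)^\T-(\Delta^t)^\T\Delta^t .
\]
By Lemma \ref{le:ns}(a),
\[
\nf{(X^{t+1})^\T X^{t+1}-nI}\le2\sum_i\nf{\cS(B_i^t)-\sgn B_i^t}\le32u_t^2+2\sqrt n\,\bar e.
\]
Since $v_t=\nf{\hX^\T\Delta^t}/\sqrt n$, we obtain
\begin{equation}\label{eq:v}
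v_0\le a_0^2/\sqrt n,\qquad v_{t+1}\le Cu_t^2/\sqrt n+2\bar e .
\end{equation}

\emph{Step 2: a crude rate.} Lemma \ref{le:mle}(a) gives $\nf{M\Delta^t}\le C\rho a_t+v_t$. Set $u_{-1}=a_0$. As $\sigma d=\alpha\sqrt n$ and $\Theta^0=\Delta^0$, we have $u_{-1}\le32\alpha\sqrt n$ and $u_0\le C\alpha^2\sqrt n$. By \eqref{eq:Gamma}--\eqref{eq:v}, there is an absolute constant $C_2\ge1$ with
\[
u_{t+1}\le C_2\big(\rho u_t+u_t^2/\sqrt n+\rho^2u_{t-1}+\bar e\big),\qquad t\ge0.
\]
Let $\kappa=C_1\alpha$, where $C_1\ge4C_2$ is a large absolute constant, and require $c_0\le C_1^{-2}$. We claim that
\begin{equation}\label{eq:crude}
u_t\le\kappa^{t+2}\sqrt n+2C_2\bar e,\qquad t\ge-1.
\end{equation}
This holds for $t=-1,0$. If it holds up to some $t\ge0$, then $u_t/\sqrt n\le2\alpha$. Thus $u_{t+1}\le C_2(3\alpha u_t+\alpha^2u_{t-1}+\bar e)$, which gives \eqref{eq:crude} at $t+1$.

Since $\kappa\le\sqrt\alpha$, the definition of $t_0$ gives $\kappa^{t_0}\le n^{-2}$. Also $\kappa\le2C_1\rho\sqrt d$ and $\bar e\le\rho/n$. Therefore $u_t\le\rho$ for all $t\ge t_0-1$.

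\emph{Step 3: linearization.} Put $\omega^t=\Delta^{t+1}-\PH E^t$. We have
\[
\hat P^\perp\Delta^{t+1}=\hat P^\perp\Gamma^tQ^t(Q^{t+1})^\T .
\]
For $t\ge t_0-1$, \eqref{eq:Gamma}--\eqref{eq:v} therefore give
\[
\nf{\omega^t}\le v_{t+1}+2\nf{\Gamma^t}^2/\sqrt n+\nf{\Gamma^t-\cP E^t}\le C\delta u_t+C\bar e .
\]
Moreover $\nf{M\omega^t}\le C\rho\nf{\omega^t}+v_{t+1}$, because $\hat P\omega^t=\hat P\Delta^{t+1}$. For $t\ge t_0$, write
\begin{align*}
E^{t+1}&=M\PH E^t-\rho^2\PH E^{t-1}+\xi^t,\\
\xi^t&=M\omega^t-\rho^2\omega^{t-1}-\rho^2(\Theta^{t+1}-\Delta^t).
\end{align*}
Define $z_t=(E^t,\rho E^{t-1})$ and $\mathcal A(x,y)=(\rho^{-1}M\PH x-\PH y,\ x)$. With the Euclidean norm on pairs, the preceding bounds yield
\begin{equation}\label{eq:z}
z_{t+1}=\rho\mathcal Az_t+(\xi^t,0),\qquad \nf{\xi^t}\le C(\delta+n^{-1/2})\rho\|z_t\|+C\bar e .
\end{equation}

\emph{Step 4: the sharp rate.} Let $(x_j,x_{j-1})=\mathcal A^j(x_0,x_{-1})$ and $h_j=\PH x_j$. The operator $\mathcal T=(2\rho)^{-1}\PH M$ on $\cH$ is self-adjoint, and $\|\mathcal T\|\le(b+1/b)/2$ by Lemma \ref{le:mle}(d). Since $h_{j+1}=2\mathcal Th_j-h_{j-1}$,
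\[
h_j=U_j(\mathcal T)h_0-U_{j-1}(\mathcal T)h_{-1},
\]
where $U_j$ are the Chebyshev polynomials of the second kind. The formula $U_j((w+w^{-1})/2)=\sum_{l=0}^jw^{j-2l}$ gives $\|U_j(\mathcal T)\|\le(j+1)b^j$. Lemma \ref{le:mle}(a) gives $\nf{x_{j+1}}\le C\nf{h_j}+\nf{h_{j-1}}$. Hence $\|\mathcal A^j\|\le C_\gamma(1+\gamma/2)^j$.

The norm $|z|=\sup_{j\ge0}(1+\gamma/2)^{-j}\|\mathcal A^jz\|$ therefore satisfies $\|z\|\le|z|\le C_\gamma\|z\|$ and $|\mathcal Az|\le(1+\gamma/2)|z|$. For $c_0$ small and $n$ large, \eqref{eq:z} gives
\[
|z_{t+1}|\le(1+\gamma)\rho|z_t|+C_\gamma\bar e,\qquad t\ge t_0 .
\]
By \eqref{eq:crude}, $\|z_{t_0}\|\le2\kappa^{t_0+2}\sqrt n+C\bar e$. We bound $a_t\le7u_{t-1}+\bar e$ using \eqref{eq:crude} for $t\le t_0$ and the last display for $t>t_0$. In both cases,
\[
a_t\le C_\gamma(\kappa/\rho)^{t_0+2}\big((1+\gamma)\rho\big)^{t+1}\sqrt n+C_\gamma\bar e .
\]
The stated bound follows from $\kappa/\rho\le2C_1\sqrt d$ and $t_0\ge1$. Without momentum, the terms containing $\rho^2$ disappear and $h_j=(2\mathcal T)^jh_0$, which gives the rate $(2+\gamma)\rho$.

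\emph{Step 5: spectral initialization.} This is $X^0=\sgn Y$, where $Y$ holds the top $d$ orthonormal eigenvectors of $M$. Their eigenvalues are at least $1-3\tau$. Projecting the eigenvalue equation by $I-ZZ^\T/n$ gives $\|(I-ZZ^\T/n)Y\|\le4\tau$. Thus $\df(\sqrt nY,Z)\le4\sqrt2\,\tau\sqrt{nd}$. Rounding to a nearest point of $\odn$ at most doubles this distance, so $\df(X^0,Z)\le12\sigma d$.
\end{proof}

\subsection{The local rate of NS-RGS}
\begin{proof}[Proof of Theorem \ref{th:nsrgs}]
Work on the event of Lemma \ref{le:mle} with $\eta=1$. For $X\in\odn$,
\[
\cP_{X_i}(X_i-(MX)_i)=\sym\big((MX)_iX_i^\T\big)X_i-(MX)_i .
\]
The derivative of $\mathcal N^m$ at an orthogonal matrix $O$ is $\cP_O$, and $\cP_O(SO)=0$ for symmetric $S$. Hence, for $H\in\cH$,
\[
D\Psi(\hX)H=H-\mu n\,\mathcal QH,\qquad \mathcal QH:=\cP\big((\Lambda-M)H\big).
\]
As $(\Lambda-M)\hX=0$, $\mathcal Q$ is a self-adjoint operator on $\cH$. Let $\lambda_-$ and $\lambda_+$ be its extreme eigenvalues.

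The map $\Psi$ commutes with global orthogonal factors. After alignment, a feasible point near $\hX$ has the form $\hX+H+O(\nf H^2)$ with $H\in\cH$, and every direction in $\cH$ occurs. Also $\df(\hX+H,\hX)=\nf H$. It follows that
\[
r(\mu)=\max\{|1-\mu n\lambda_-|,\ |1-\mu n\lambda_+|\}
\]
for all $t$ and $m$. When $\lambda_->0$, the infimum over $\mu$ is $(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$. It therefore suffices to prove
\begin{equation}\label{eq:edges}
\lambda_\pm=1\pm(1+o(1))\varrho\quad\text{in probability}.
\end{equation}

Put $G_i=n^{-1/2}\sum_jW_{ij}$. For fixed $d$ we have $\alpha\to0$, $\delta=O(\varrho)$ and $\rho=o(\varrho)$. By Lemma \ref{le:mle}(c), uniformly in $i$,
\begin{equation}\label{eq:field}
\Lambda_i\hX_i=(M\hX)_i=I+\sigma G_i/\sqrt n+o(\varrho).
\end{equation}
A union bound gives $\max_i\nf{G_i}\le(1+o(1))\sqrt{2\log n}$ with probability tending to one. Then $\nf{\Lambda_i-I}\le(\sqrt2+o(1))\varrho$ by Lemma \ref{le:mle}(b). The nonzero singular values of a skew matrix come in pairs, so $\nf{H_iH_i^\T}\le\nf{H_i}^2/\sqrt2$ for $H\in\cH$. Together with Lemma \ref{le:mle}(d), this gives
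\[
\big|\langle H,\mathcal QH\rangle-\nf H^2\big|\le(1+o(1))\varrho\nf H^2 .
\]

For the opposite bounds, fix $s\in(0,1)$. Let $K_0=(\mathsf e_1\mathsf e_2^\T-\mathsf e_2\mathsf e_1^\T)/\sqrt2$ and $D=\mathsf e_1\mathsf e_1^\T+\mathsf e_2\mathsf e_2^\T$, where $\mathsf e_1,\mathsf e_2$ are coordinate vectors of $\R^d$. Put $n'=\lfloor n^{1-s/2}\rfloor$. The matrices
\[
G_i'=(n-n')^{-1/2}\sum_{j>n'}W_{ij},\qquad i\le n',
\]
are independent standard Gaussian matrices, and $\max_{i\le n'}\nf{G_i-G_i'}\to0$ in probability. For either sign, $G_i'$ lies within distance $1$ of $\pm(1-s)\sqrt{\log n}\,D$ with probability $n^{-(1-s)^2+o(1)}$. Since $(1-s)^2<1-s/2$, both signs occur for some $i\le n'$ with probability tending to one.

For such an index, \eqref{eq:field} and \eqref{eq:Li} give $\hX_i=I+o(\varrho)$, and then $\Lambda_i=I\pm(1-s)\varrho D+o(\varrho)$. Let $H$ have the single nonzero block $H_i=K_0\hX_i$. Then $\nf{\PH H}^2=1-1/n$ and
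\[
\langle\PH H,\mathcal Q\PH H\rangle=\langle H,(\Lambda-M)H\rangle=1-\frac1n\pm(1-s)\varrho+o(\varrho).
\]
The Rayleigh quotients are thus $1\pm(1-s+o(1))\varrho$. Letting $s\to0$ proves \eqref{eq:edges}.
\end{proof}

\section{Discussion}
The number $\rho$ is both the relative statistical error of $\hX$ and the best factor per product by which the optimization error can decay. The proof of Theorem \ref{th:nsrgs} shows why NS-RGS falls short. It uses one step size for all blocks, so its local rate is set by the few blocks with the most atypical curvature. A polar step adapts to each block and leaves only the interaction between blocks, and momentum halves the rate bound that this interaction gives.

The results have three limits. First, the bounds agree within $1\pm\gamma$ only when $c_0$ is small in terms of $\gamma$, and we do not determine the optimal constant when $\rho$ is of order one. Second, \eqref{eq:localrate} is a worst case over starting points near $\hX$; it does not describe the particular trajectory from the spectral initialization. Third, the lower bound counts rounds of products. It does not restrict methods that factorize $A$, nor sweeps that update the $n$ blocks one after another.

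\section{Technical lemmas}
We use the following standard facts \cite{BLM}. If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\ell^2$ and $\E e^{s(f-\E f)}\le e^{s^2\ell^2/2}$. In particular, each tail of $f-\E f$ beyond $u$ has probability at most $e^{-u^2/(2\ell^2)}$. The Sudakov-Fernique inequality says that if two centered Gaussian processes satisfy $\E(x_a-x_b)^2\le\E(y_a-y_b)^2$ for all $a,b$, then $\E\sup x\le\E\sup y$. The expected top eigenvalue of a $K\times K$ GOE matrix is at most $2\sqrt K$ \cite{DS}.

\begin{lemma}\label{le:gauss}
Let $W'$ be a GOE matrix with a fixed symmetric set of entries replaced by zero. If $\Pi$ is a fixed orthogonal projector of rank at most $K$, then
\[
\mathbb P\big(\|\Pi W'\Pi\|>2\sqrt K+u\big)\le2e^{-u^2/4}.
\]
\end{lemma}
\begin{proof}
The matrix $W'$ is a conditional expectation of the GOE matrix, and a compression of a GOE matrix is again GOE. By Jensen's inequality, the top eigenvalue of $\pm W'$ compressed to the range of $\Pi$ has mean at most $2\sqrt K$. It is $\sqrt2$-Lipschitz in the underlying standard normal variables.
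\end{proof}

\begin{lemma}\label{le:skew}
If $G\in\R^{d\times d}$ is standard Gaussian and $D\in\R^{d\times d}$ is fixed, then $\E\nf{\skw(GD)}^2=\frac{d-1}2\nf D^2$.
\end{lemma}
\begin{proof}
We have $2\nf{\skw B}^2=\nf B^2-\tr(B^2)$, $\E\nf{GD}^2=d\nf D^2$ and $\E\tr(GDGD)=\nf D^2$.
\end{proof}

\begin{lemma}[{\cite{Warren}, in the form given in \cite{Alon}}]\label{le:warren}
A family of $\ell\ge p$ real polynomials of degree at most $r$ in $p$ variables takes at most $(8er\ell/p)^p$ sign patterns in $\{-,0,+\}^\ell$.
\end{lemma}

\begin{lemma}\label{le:ns}
Let $O\in\mathrm O(d)$, let $L$ be symmetric with $\|L-I\|\le1/4$, and let $B=LO+E$. Put $r=\nf E$ and $\zeta=e^{-2^m/(16d)}$. Then $\|\cS(B)\|\le1$, and
\begin{enumerate}
\item[(a)] $\nf{\cS(B)-\sgn B}\le\min\{4r,16r^2\}+\sqrt d\,\zeta$;
\item[(b)] $\nf{\cS(B)-O}\le7r+\sqrt d\,\zeta$;
\item[(c)] $\nf{\cS(B)-O-\cP_OE}\le(3\|L-I\|+24r)r+\sqrt d\,\zeta$.
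\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying on the right by $O^\T$, we may take $O=I$. The map $\mathcal N$ acts on singular values by $p(x)=x(3-x^2)/2$. This polynomial preserves $[0,1]$ and satisfies $1-p(x)^2=(1-x^2)^2(1-x^2/4)$. So $m$ steps send $x\in[0,1]$ into $[1-e^{-2^mx^2},1]$.

Suppose $\nf B\le2\sqrt d$. Every singular value of $B$ that is at least $1/2$ is then sent within $\zeta$ of $1$. There are no others if $r\le1/4$. In general there are at most $16r^2$ others, since the vector of singular values is $1$-Lipschitz in the Frobenius norm. If instead $\nf B>2\sqrt d$, then $r\ge3\sqrt d/4$, while $\nf{\cS(B)-\sgn B}\le\sqrt d$. This proves (a).

Li's inequality \cite{Li} states that
\begin{equation}\label{eq:Li}
\nf{\sgn B-\sgn B'}\le\frac{2\nf{B-B'}}{\sigma_{\min}(B)+\sigma_{\min}(B')}
\end{equation}
for invertible $B,B'$. It extends to singular $B$ by perturbing the singular values. With $B'=L$, it shows that $\Gamma=\sgn B-I$ has $\nf\Gamma\le3r$, which gives (b). Orthogonality of $I+\Gamma$ and symmetry of $(L+E)(I+\Gamma)^\T$ give
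\[
\sym\Gamma=-\tfrac12\Gamma^\T\Gamma,\qquad \skw\Gamma=\skw E+\skw\big((L-I+E)\Gamma^\T\big).
\]
Hence $\nf{\Gamma-\skw E}\le3\|L-I\|r+8r^2$, and (c) follows from (a).
\end{proof}

\begin{lemma}\label{le:tangent}
Let $\eta\in(0,1]$, $2\le d\le n/\log n$, and let $n$ be large in terms of $\eta$. With probability $1-O(n^{-10})$, every $H\in\R^{nd\times d}$ with skew blocks satisfies $|\langle H,WH\rangle|\le(2+\eta)\nu\nf H^2$.
\end{lemma}
\begin{proof}
Restrict to $\nf H=1$. Let $\tilde W$ be an $nd\times nd$ GOE matrix, and let $G\in\R^{nd\times d}$ be standard Gaussian. With $\Sigma=H^\T H$, put $x_H=\langle H,\tilde WH\rangle$ and $y_H=2\langle G\Sigma^{1/2},H\rangle$. Their increments have variances $2\nf{HH^\T-H'H'^\T}^2$ and $4\nf{H\Sigma^{1/2}-H'\Sigma'^{1/2}}^2$. Expanding the squares, the second minus the first equals
\[
2\nf{\Sigma-\Sigma'}^2+4\nf{H^\T H'-\Sigma^{1/2}\Sigma'^{1/2}}^2\ge0 .
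\]
Since $\nf{\Sigma^{1/2}}=1$, the inequalities of Jensen and Sudakov-Fernique give
\[
\E\sup_H\langle H,WH\rangle\le\E\sup_Hx_H\le2\,\E\sup_{\nf D=1}\nf{\skw(GD)},
\]
where $D\in\R^{d\times d}$ and $\skw$ acts blockwise. For each $D$, the last norm is $1$-Lipschitz in $G$ and has mean at most $\nu$ by Lemma \ref{le:skew}. An $s$-net of the unit sphere with at most $(3/s)^{d^2}$ points bounds the right side by
\[
\frac{2}{1-s}\big(\nu+d\sqrt{2\log(3/s)}\big).
\]
As $d/\nu\to0$, this is at most $(2+\eta/2)\nu$ for $s=\eta/8$ and large $n$. Finally, $\sup_H\langle H,WH\rangle$ is $\sqrt2$-Lipschitz in the independent entries of $W$. Apply concentration to $W$ and to $-W$.
\end{proof}

\section{Appendix A: Proof of Lemma \ref{le:residual}}\label{pf:residual}
\emph{Step 1: conditioning.} Let $\cF_0$ be generated by the seed and by the blocks $W_{ij}$ with $i,j$ in the same group. Let $\cF_s$ be generated by $\cF_{s-1}$ and $WP_s$. By induction, the first $s$ answers and the space $L_{s+1}$ are $\cF_s$-measurable.

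Let $\mathcal E$ be the space of symmetric matrices whose within-group blocks vanish. The projection $W^\circ$ of $W$ onto $\mathcal E$ is an isotropic Gaussian vector in $\mathcal E$, independent of $\cF_0$. Because $L_s$ is split, $H\mapsto P_s^\perp HP_s^\perp$ maps $\mathcal E$ into itself. It is the orthogonal projector onto $\mathcal E_s=\{H\in\mathcal E:HP_s=0\}$.

Given $\cF_{s-1}$, the space $\mathcal E_s$ is known, and observing $WP_s$ is the same as observing the component of $W^\circ$ in $\mathcal E_{s-1}\ominus\mathcal E_s$. Orthogonal components of an isotropic Gaussian vector are independent. By induction, given $\cF_t$, the component in $\mathcal E_t$ is still centered isotropic Gaussian with the same variance.

We may therefore condition on $\cF_t$ and write
\[
M=\bar M+\frac\sigma nP_t^\perp W'P_t^\perp ,
\]
where $\bar M$, $P_t$ and $P_{t+1}$ are fixed and $W'$ is a fresh copy of $W^\circ$. By Lemma \ref{le:gauss} and \eqref{eq:dim}, with probability at least $1-4e^{-\eta^2n/16}$,
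\begin{equation}\label{eq:Wprime}
\|W'\|\le3\sqrt{nd}\le3n,\qquad \|P_{t+1}W'P_{t+1}\|\le\eta\sqrt n .
\end{equation}

\emph{Step 2: normalization.} Take $J$ and $Y$ as in the lemma. We may assume $P_t^\perp Y\ne0$. Put
\begin{equation}\label{eq:param}
s=\frac1{\nf{P_t^\perp Y}},\qquad U=sP_t^\perp Y,\qquad S_i=\frac{ns}\sigma\skw\big((\bar MY)_iY_i^\T\big),
\end{equation}
and
\[
f(Y_J,U,S_J)=\Big(\sum_{i\in J}\nf{S_i+\skw\big((W'U)_iY_i^\T\big)}^2\Big)^{1/2}.
\]
The columns of $U$ lie in $L_{t+1}$ and $\nf U=1$. So \eqref{eq:Wprime} gives $\nf{P_tW'U}\le\eta\sqrt n\le\sqrt2\eta\nu$, and hence
\[
\frac{ns}\sigma\nf{\Omega(Y)_J}\ge f(Y_J,U,S_J)-2\eta\nu .
\]
Since $\rho=\sigma\nu/n$, it suffices to prove $f\ge(1-7\eta)\nu$ for all admissible $J$ and $Y$. If $\nf{S_J}>n^2$, this follows from \eqref{eq:Wprime}. Let $\mathcal U_J$ be the set of the remaining triples $(Y_J,U,S_J)$. It does not depend on $W'$.

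\emph{Step 3: a fixed triple.} Let $\Sigma_i$ be the sum of $U_j^\T U_j$ over all $j$ outside the group of $i$. The block $(W'U)_i$ has the law of $G\Sigma_i^{1/2}$, with $G$ standard Gaussian. Each $j$ lies outside the group of at least $|J|-2\eta n$ indices $i\in J$. Hence $\sum_{i\in J}\tr\Sigma_i\ge(1-3\eta)n$. A deterministic shift cannot decrease the second moment of a centered vector, so Lemma \ref{le:skew} gives
\[
\E f^2\ge\frac{d-1}2(1-\eta)^2(1-3\eta)n\ge(1-4\eta)^2\nu^2 .
\]
The function $f$ is $2$-Lipschitz in the independent entries of $W'$. Thus $\E f\ge(\E f^2)^{1/2}-2\ge(1-5\eta)\nu$, and
\begin{equation}\label{eq:smallball}
\mathbb P\big(f<(1-6\eta)\nu\big)\le e^{-\eta^2\nu^2/8}\le e^{-\eta^2nd/32}.
\end{equation}

\emph{Step 4: all triples.} The factor $s$ is unbounded, so a net for $Y$ would not suffice. We cover $\mathcal U_J$ directly. Regard $s$ in \eqref{eq:param} as a free variable. The triple $(Y_J,U,S_J)$ is then a polynomial of degree at most $3$ in $(Y,s)$, which ranges over a linear space of dimension $p\le dK+1$. The triple has at most $3n^3$ coordinates, and on $\mathcal U_J$ they lie in $[-n^2,n^2]$.

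Compare each coordinate with each multiple of $n^{-4}$ in this interval. This produces between $p$ and $n^{10}$ polynomials. By Lemma \ref{le:warren}, they take at most $n^{11p}$ sign patterns. Choose one triple of $\mathcal U_J$ for each pattern that occurs on $\mathcal U_J$. Two triples with the same pattern differ by at most $n^{-4}$ in each coordinate, and so by at most $n^{-5/2}$ in the Frobenius norm of each component. Under \eqref{eq:Wprime}, their values of $f$ differ by at most $(1+3\|W'\|)n^{-5/2}\le\eta\nu$.

There are at most $e^{n\theta\log(e/\theta)}\le e^{\eta^2nd/128}$ sets $J$. By \eqref{eq:dim}, $n^{11p}\le e^{\eta^2nd/128}$ when $c$ is small. A union bound in \eqref{eq:smallball} shows that all chosen triples satisfy $f\ge(1-6\eta)\nu$, except with probability $e^{-\eta^2nd/64}\le e^{-\eta^2n/32}$. Together with \eqref{eq:Wprime}, this gives $f\ge(1-7\eta)\nu$ on every $\mathcal U_J$. \qed

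\section{Appendix B: Proof of Lemma \ref{le:mle}}\label{pf:mle}
Problem \eqref{eq:ls} is equivalent to maximizing $\langle X,MX\rangle$ over $\odn$. Let $N_l$ be the $l$-th block row of $N$, and let $N^{(l)}$ be $N$ with its $l$-th block row and column set to zero. For $s\in\{0,1/n,\dots,1\}$, choose maximizers $X^{[s]}$ and $X^{[s,l]}$ for the matrices
\[
M_s=ZZ^\T/n+sN\qquad\text{and}\qquad ZZ^\T/n+sN^{(l)} .
\]
Each is chosen as a measurable function of its own matrix, and normalized so that $Z^\T X\succeq0$. Then $X^{[0]}=Z$, $X^{[1]}=\hX$, and $X^{[s,l]}$ is independent of $N_l$.

\emph{Step 1: the good event.} For a fixed $D\in\R^{nd\times d}$, the norm $\nf{N_lD}$ has mean at most $(\sigma/n)\sqrt d\nf D$ and Lipschitz constant at most $(\sigma/n)\nf D$. So with probability at least $1-n^{-50}$,
\begin{equation}\label{eq:row}
\nf{N_lD}\le\delta\nf D/\sqrt{nd}.
\end{equation}
Next, a standard Gaussian $d\times d$ matrix has $\E\|G\|^2\le4d+1\le5d$. Thus $(\sum_l\|(WZ)_l\|^2)^{1/2}$ has mean at most $n\sqrt{5d}$, and it is $\sqrt{2n}$-Lipschitz. With probability at least $1-e^{-nd/8}$,
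\begin{equation}\label{eq:oprows}
\Big(\sum_l\|N_lZ\|^2\Big)^{1/2}\le3\tau\sqrt n .
\end{equation}
We work on the event that \eqref{eq:normN} and \eqref{eq:oprows} hold, that \eqref{eq:row} holds for $D=Z$ and $D=X^{[s,l]}-Z$ for all $s,l$, and that Lemma \ref{le:tangent} holds with $\eta/2$. Its probability is $1-O(n^{-10})$.

\emph{Step 2: a priori bounds.} Let $X$ be any of these maximizers, with noise matrix $N'$, so that $\|N'\|\le3\tau$. Put $D=X-Z$ and $\bar X=Z^\T X/n$. Then $0\preceq\bar X\preceq I$ and $I-\bar X=D^\T D/(2n)$. Comparing the objective values of $X$ and $Z$ gives
\[
\tfrac12\nf D^2=nd-n\tr\bar X\le nd-n\nf{\bar X}^2\le\langle D,N'(X+Z)\rangle\le6\alpha\sqrt n\nf D .
\]
Therefore
\begin{equation}\label{eq:apriori}
\nf{X-Z}\le12\alpha\sqrt n,\qquad \nf{\bar X-I}\le72\alpha^2 .
\end{equation}
In particular, \eqref{eq:row} gives
\begin{equation}\label{eq:rows2}
\nf{N_lZ}\le\delta,\qquad \nf{N_l(X^{[s,l]}-Z)}\le12\tau\delta .
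\end{equation}

Now take $X=X^{[s]}$, and put $B_i=(M_sX)_i=\bar X+sN_iX$ and $h_s=\max_l\nf{N_lX}$. Optimality in the block $X_i$ makes $(B_i-X_i/n)X_i^\T$ symmetric and positive semidefinite. So $\Lambda_i:=B_iX_i^\T$ is positive definite and $X_i=\sgn B_i$. The polar factor is a nearest orthogonal matrix in both the Frobenius and the operator norm. In either norm,
\begin{equation}\label{eq:polar}
\|\Lambda_i-I\|=\|B_i-X_i\|\le\|B_i-I\|,\qquad \|X_i-I\|\le2\|B_i-I\| .
\end{equation}
Also $\nf{B_i-I}\le h_s+72\alpha^2$.

\emph{Step 3: stability.} Suppose $h_s\le1/4$. Then $\Lambda-sN\succeq I/2$. Since $ZZ^\T$ has rank $d$, the matrix $\Lambda-M_s$ has at most $d$ eigenvalues below $1/2$. It annihilates $X$, so $\Lambda-M_s\succeq\frac12(I-XX^\T/n)$. For every $X'\in\odn$, using $\nf{X^\T X'}^2\le n\|X^\T X'\|_*$, we get
\begin{equation}\label{eq:growth}
\langle X,M_sX\rangle-\langle X',M_sX'\rangle=\langle X',(\Lambda-M_s)X'\rangle\ge\tfrac14\df(X,X')^2 .
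\end{equation}
Suppose that $X'$ is a maximizer for $M_s-R$, where $R$ is symmetric and $\|R\|\le1/8$. The left side of \eqref{eq:growth} is then at most
\[
\langle X,RX\rangle-\langle X',RX'\rangle\le2\df(X,X')\nf{RX'}+\tfrac18\df(X,X')^2 .
\]
Hence
\begin{equation}\label{eq:stable}
\df(X^{[s]},X')\le16\nf{RX'} .
\end{equation}

\emph{Step 4: induction on $s$.} Still assuming $h_s\le1/4$, apply \eqref{eq:stable} with $R=s(N-N^{(l)})$ and $X'=X^{[s,l]}$. By \eqref{eq:rows2},
\[
\nf{RX'}\le\nf{N_lX'}+\nf{N_l}\le2\delta+3\alpha\le5\delta .
\]
So $\df(X^{[s]},X^{[s,l]})\le80\delta$. If $Q$ attains this distance, then \eqref{eq:normN} and \eqref{eq:rows2} give
\begin{equation}\label{eq:loo}
\nf{N_lX^{[s]}-N_lZQ}\le252\tau\delta .
\end{equation}
Thus $h_s\le1/4$ implies $h_s\le3\delta$. For $s<1$, \eqref{eq:stable} with $R=-N/n$ then gives $\df(X^{[s]},X^{[s+1/n]})\le48\alpha/\sqrt n\le1$. Consequently $h_{s+1/n}\le3\delta+3\tau\le1/4$. Since $h_0\le\delta$, induction yields $h_1\le3\delta$.

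\emph{Step 5: conclusions.} Take $s=1$. Uniqueness follows from \eqref{eq:growth}, and (b) follows from \eqref{eq:polar}. By \eqref{eq:apriori}, the matrix $Q$ in \eqref{eq:loo} satisfies $\sqrt n\nf{Q-I}=\nf{ZQ-Z}\le48\alpha\sqrt n$. Now \eqref{eq:apriori}, \eqref{eq:rows2} and \eqref{eq:loo} give (c).

The first bound in (a) is \eqref{eq:apriori}. For the second, let $D=\hX-Z$. By \eqref{eq:polar}, \eqref{eq:loo} and \eqref{eq:oprows},
\[
\|D\|\le2\Big(\sum_l\|B_l-I\|^2\Big)^{1/2}\le\frac{\|D\|^2}{\sqrt n}+C\tau\sqrt n\le12\alpha\|D\|+C\tau\sqrt n .
\]
Hence $\|D\|\le C\tau\sqrt n$, and $\|M-\hat P\|\le3\tau+2\|D\|/\sqrt n\le C\rho$.

For (d), let $H\in\cH$ with $\nf H=1$. Since $\hX^\T H=0$, we have $\nf{Z^\T H}^2/n=\nf{D^\T H}^2/n\le C\tau^2$. The blocks $H_i'=H_i\hX_i^\T$ are skew, $\nf{H'}=1$, and $\nf{H-H'}\le8\delta$ by \eqref{eq:polar}. Lemma \ref{le:tangent} now gives
\[
|\langle H,MH\rangle|\le|\langle H',NH'\rangle|+C\tau\delta\le(2+\eta/2+C\delta)\rho\le(2+\eta)\rho .
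\]
This completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}, Elsevier, 1995.
\bibitem{BBS} A. S. Bandeira, N. Boumal and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. \emph{Math. Program.} 163, 2017.
\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, North-Holland, 2001.
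\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{GZ} C. Gao and A. Y. Zhang. Optimal orthogonal group synchronization and rotation group synchronization. \emph{Inf. Inference} 12, 2023.
\bibitem{Li} R.-C. Li. New perturbation bounds for the unitary polar factor. \emph{SIAM J. Matrix Anal. Appl.} 16, 1995.
\bibitem{Ling} S. Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{LYS} H. Liu, M.-C. Yue and A. M.-C. So. On the estimation performance and convergence rate of the generalized power method for phase synchronization. \emph{SIAM J. Optim.} 27, 2017.
\bibitem{MW} A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
\bibitem{PHCH} H. Peng, D. Han, X. Chen and M. Huang. NS-RGS: Newton-Schulz based Riemannian gradient method for orthogonal group synchronization. arXiv:2604.07372.
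\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Message-passing algorithms for synchronization problems over compact groups. \emph{Comm. Pure Appl. Math.} 71, 2018.
\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{SH} Y. Su and W. Huang. An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton-Schulz iteration. arXiv:2608.22774.
\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{Xu} P. Xu, B. He, C. De Sa, I. Mitliagkas and C. R\'e. Accelerated stochastic power iteration. \emph{AISTATS}, 2018.
\bibitem{ZC} W. Zhang and C. Cui. Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054.
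\bibitem{ZK} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\bibitem{ZB} Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{ZLS} L. Zhu, C. Li and A. M.-C. So. Rotation group synchronization via quotient manifold. arXiv:2306.12730.
\end{thebibliography}

\end{document}
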